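# On the Rank Separation for Attention Layers: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** One full-rank attention head computes the nearest neighbor function. Amsel, Yehudai and Bruna showed that low-rank heads cannot approximate it unless there are very many of them, however large their weights. Their argument uses a tensorized harmonic basis, invariant theory, and asymptotics for ultraspherical coefficients. We give a short, self-contained proof that needs none of these. Its ingredients are a count of monomials, Bessel's inequality, and the Fourier series of the square wave. Both regimes of the theorem follow from one inequality with explicit constants. In the high-accuracy regime the bound also improves: in dimension $d$, squared error below $1/(30d)$ requires more than $2^{d-r-5}$ heads of rank $r$.

## 1 Introduction

An attention layer in dimension $d$ can spend its parameters on a few heads of high rank or on many heads of low rank. It is tempting to think that only the product of the number of heads $H$ and the rank $r$ matters. The main theorem of Amsel, Yehudai and Bruna [AYB24, Theorem 2] shows otherwise. Consider the task of returning whichever of two points is closer to a query. One full-rank head solves it, while rank-$r$ heads need roughly $H\ge (d/r)^{\Omega(1/\epsilon)}$ to reach squared error $\epsilon$ in high dimension.

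The theorem allows arbitrary score functions and arbitrary value matrices, and its proof is long. It builds a basis from the integral operator of rank-one heads, expands the target and the heads in that basis, and estimates the coefficients one by one. How much of this is needed?

In this paper we keep the dimension count at the center of that proof and replace the machinery around it. Two observations make this possible. First, in a single output coordinate, a value matrix contributes only one more linear measurement of the input. Second, on a great circle a halfspace is a square wave, which gives the required spectral tail in every dimension at once.

### 1.1 Our Contributions

- In Section 4, we state one non-asymptotic inequality (Theorem 3) that yields both regimes of the separation (Theorem 2). Appendix A proves both from first principles, without using any lemma of [AYB24] or any formula for special functions.
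- In the high-accuracy regime, we obtain a bound exponential in $d-r$ for every rank. The original threshold is at most a constant once $r\ge d/2$.
- In Appendix B, we note that the proof also covers independent uniform points and gives an exponential separation with no bound on the weights. Both were anticipated in [AYB24].

## 2 Related Work

**Rank and number of heads.** The closest work is [AYB24], whose conference version is [AYB25]. We follow the numbering of the former, and we know of no proof of the theorem other than theirs. The problem, the sum and difference coordinates, and the strategy of counting the harmonics of each degree that the heads can reach are all due to them. Our Lemma 5 is an exact form of their marginalization count. Earlier rank separations appear in [SHT23]. More recent lower bounds on the number of heads [YJB+25, HX26, RST26] concern other targets.

**Dimension arguments.** Using Bessel's inequality to show that a small subspace misses most members of a spread-out family is a standard technique [Bar93, KMS20]. See [Hsu25] for an exposition.

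**Ridge functions and polynomials.** Comparing sums of ridge functions with polynomials is a classical theme in approximation theory [Osk97, Mai99]. Daniely [Dan17] bounds the error of shallow networks on functions of an inner product in terms of the best polynomial approximation, assuming bounded weights. Our Lemma 8 has a similar form. Restricting to a random circle is also a familiar device, used for instance in Kane's bound on Gaussian noise sensitivity [Kan11].

## 3 Setting and Notations

**Generalized attention.** The input consists of target points $x_1,x_2\in\mathbb S^{d-1}$, which form the columns of $X\in\mathbb R^{d\times2}$, and a source point $y\in\mathbb S^{d-1}$. As in [AYB24], a layer with $H\ge1$ generalized heads of rank $r\ge1$ is a function

$$T(X,y)=\sum_{h=1}^H V_hX\,\phi_h(K_h^\top X,\,y).$$

Here $K_h\in\mathbb R^{d\times r}$ and $V_h\in\mathbb R^{d\times d}$ are arbitrary, and $\phi_h$ is any measurable map into the probability vectors of $\mathbb R^2$.

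**Nearest neighbor function.** We write $f(X;y)$ for whichever of $x_1,x_2$ is closer to $y$. In the coordinates $w=(x_1+x_2)/\sqrt2$ and $x=(x_1-x_2)/\sqrt2$, and ignoring ties,

$$f(X;y)=\frac{w+\operatorname{sign}(x^\top y)\,x}{\sqrt2}.\tag{1}$$

**Data distribution.** The pair $(x_1,x_2)$ is a uniformly random orthonormal pair, and hence so is $(w,x)$. The source $y$ is uniform on the sphere and independent of them. The error of a layer is

$$\mathcal E(T)=\mathbb E\,\|f(X;y)-T(X,y)\|_2^2 .$$

## 4 Low-Rank Separation from a Single Inequality

The easy half of the separation holds because the closest unit vector to $y$ is the one having the largest inner product with it.

**Fact 1 (Full-Rank Representation [AYB24]).** *One hardmax head with identity weight matrices computes $f$.*

The hard half is the following theorem.

**Theorem 2 (Low-Rank Lower Bounds [AYB24], with Explicit Constants).** *Fix $\delta\in(0,\frac12)$, and set $c=\frac1{30}$, $C=\frac1{16}$ and $C'=\frac{\delta}{60}$. Let $\epsilon>0$. Every layer $T$ with $H$ generalized heads of rank $r$ has $\mathcal E(T)\ge\epsilon$ in each of the following cases.*

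1. *High-accuracy regime: $r\le d-3$, $\epsilon\le\frac{c}{d+1}$, and*
$$H\le C\cdot 2^{\,d-(r+1)\log_2(2d/r)}.$$
2. *High-dimensional regime: $d\ge5$, $\epsilon\le\frac12-\delta$, and*
$$H\le\frac12\left(\frac1{2e}\cdot\frac{d}{r+C'/\epsilon}\right)^{C'/\epsilon}.$$

We derive it from a bound with a free integer parameter $k\ge1$, which plays the role of a polynomial degree. For $r\le d-4$, define

$$\tau_k=\frac{8}{\pi^2}\sum_{\substack{\ell\ge k\\ \ell\text{ odd}}}\frac1{\ell^2},
\qquad
\rho_k=\prod_{j=1}^{k}\frac{r+j}{d-4+j}=\prod_{i=r+1}^{d-4}\frac{i}{i+k}.\tag{2}$$

Both products equal $\frac{(r+k)!\,(d-4)!}{r!\,(d-4+k)!}$.

**Theorem 3 (Heads versus Degree).** *Let $r\le d-4$. For every layer $T$ with $H$ generalized heads of rank $r$ and every $k\ge1$,*

$$\mathcal E(T)\ \ge\ \frac{d-2}{2(d-1)}\,\tau_k\,(1-H\rho_k).$$

Since $\tau_k$ is of order $1/k$, the error is $\Omega(1/k)$ until $H$ is comparable to $1/\rho_k$. The first regime of Theorem 2 is the choice $k=d$, and the second is $k=\lceil C'/\epsilon\rceil$.

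**Remark 4 (Range of $\epsilon$).** In the second regime, [AYB24] also assumes $\epsilon\ge c'/(d-2e^2r)$. We do not need this, so any $c'$ will do. On the other hand, their statement leaves implicit that $\epsilon$ is bounded away from $\frac12$, the error of simply averaging the two points. Without that restriction the statement fails for every choice of constants (Appendix B.1). Since $\delta$ is arbitrary, Theorem 2 covers every range $\epsilon\le\epsilon_0$ on which the statement is true. Fixing, say, $\delta=0.01$ makes all the constants universal.

**Proof intuition.** We measure the error along a random unit vector $z$ orthogonal to $w$ and $y$. In this direction, head $h$ sees $X$ only through the $r$ columns of $K_h$ and the one vector $V_h^\top z$. After conditioning, the problem is to approximate a random halfspace by a sum of $H$ functions, each depending on $r+1$ fixed directions. In each degree $\ell\ge k$, such functions reach at most an $H\rho_k$ fraction of the dimensions, while a random halfspace spreads its energy evenly over all of them. Restricting to a great circle shows that these degrees carry energy at least $\tau_k$.

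The table shows what each step replaces.

| Step | In [AYB24] | Here |
|---|---|---|
| Even spread of the target | Rank-one head operator, arcsine kernel, tensorized basis (their B.3–B.4) | One case of the monomial count (Lemma 6) |
| Value matrices | Block averaging and Weyl's theorem on invariants (their B.5) | One extra direction (Appendix A.4) |
| Energy in high degrees | Rodrigues' formula and Stirling's approximation (their B.7) | The square wave (Lemma 7) |
| Ratio of dimensions | Separate estimates for the two regimes (their B.7) | The product (2) |

## 5 Conclusions and Limitations

The rank separation for nearest neighbors reduces to a comparison with polynomials. Up to a constant factor, $1/(2\rho_k)$ heads incur at least the error of approximating a square wave by a trigonometric polynomial of degree below $k$.

Our argument shares two limitations with the original: it treats one layer with two target points, and it depends on rotational invariance. The great circle bound also takes no advantage of high dimension. It recovers the exponent $1/\epsilon$ of Theorem 2, but it does not close the gap to the exponent $1/\epsilon^2$ in the rank-one construction discussed in [AYB24].

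## A Proofs from Section 4

Appendix A.1 counts dimensions, and Appendix A.2 proves two properties of halfspaces. Appendix A.3 combines them into a lower bound for a scalar problem. Appendix A.4 reduces attention to that problem, and Appendix A.5 chooses $k$.

### A.1 Polynomials on the Sphere

In Appendices A.1–A.4 we assume $1\le r\le d-4$ and set $n=d-2$. We work in $L^2=L^2(\mathbb S^{n-1})$ with the uniform probability measure.

Let $\mathcal P_\ell\subset L^2$ consist of the restrictions of polynomials of degree at most $\ell$, with $\mathcal P_{-1}=\{0\}$. Let $\mathcal F_\ell$ be the orthogonal complement of $\mathcal P_{\ell-1}$ in $\mathcal P_\ell$, and let $\Pi_\ell$ be the orthogonal projection onto $\mathcal F_\ell$. These are the spaces of spherical harmonics, but we need only their definition. Polynomials are dense, so $L^2=\bigoplus_\ell\mathcal F_\ell$. Composition with an orthogonal matrix preserves the inner product and every $\mathcal P_\ell$, so it commutes with $\Pi_\ell$.

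For a subspace $U\subset\mathbb R^n$, let $\mathcal R(U)\subset L^2$ be the space of *ridge functions* on $U$, meaning functions that depend only on the orthogonal projection of their argument onto $U$.

**Lemma 5.** *If $\dim U=s$ with $1\le s\le n-1$, then $\dim\Pi_\ell\mathcal R(U)=\binom{s+\ell-1}{\ell}$.*

*Proof.* Write points of the sphere as $(\xi,\zeta)\in U\oplus U^\perp$. Let $(Ag)(\xi,\zeta)=\mathbb E_R\,g(\xi,R\zeta)$, where $R$ is a uniformly random orthogonal map of $U^\perp$. The operator $A$ projects $L^2$ onto $\mathcal R(U)$ and commutes with $\Pi_\ell$. Hence

$$\Pi_\ell\mathcal R(U)=A\mathcal F_\ell,\qquad A\mathcal P_\ell=A\mathcal P_{\ell-1}\oplus A\mathcal F_\ell .$$

The operator $A$ sends a monomial $\xi^\alpha\zeta^\beta$ to zero if $|\beta|$ is odd, and to a multiple of $\xi^\alpha(1-\|\xi\|^2)^{|\beta|/2}$ if $|\beta|$ is even. It fixes each $\xi^\alpha$. So $A\mathcal P_\ell$ is exactly the space of polynomials in $\xi$ of degree at most $\ell$.

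Since $s<n$, the variable $\xi$ ranges over a solid ball, on which distinct monomials are linearly independent. Therefore $\dim A\mathcal F_\ell$ is the number of monomials of degree exactly $\ell$ in $s$ variables. ∎

### A.2 Two Properties of Halfspaces

For $v\in\mathbb S^{n-1}$, let $\sigma_v(u)=\operatorname{sign}(u^\top v)$. The first property is a case of the classical Funk–Hecke formula. We include its proof, which is immediate from Lemma 5.

**Lemma 6.** *There are numbers $\lambda_\ell$ such that $\langle\sigma_v,Y\rangle=\lambda_\ell Y(v)$ for all $v$ and all $Y\in\mathcal F_\ell$. In particular, if $\|Y\|=1$ and $v$ is uniform, then $\mathbb E_v\langle\sigma_v,Y\rangle^2=\lambda_\ell^2$.*

*Proof.* Fix $v_0$, and let $Z\in\mathcal F_\ell$ satisfy $\langle Z,Y\rangle=Y(v_0)$ for all $Y\in\mathcal F_\ell$. Since $\mathcal F_\ell$ is nonzero and rotation invariant, $Z\ne0$. Orthogonal maps fixing $v_0$ preserve evaluation at $v_0$, so they fix $Z$. That is, $Z\in\mathcal R(\mathbb Rv_0)$.

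Thus $Z$ and $\Pi_\ell\sigma_{v_0}$ both lie in $\Pi_\ell\mathcal R(\mathbb Rv_0)$, which is a line by Lemma 5. So $\Pi_\ell\sigma_{v_0}=\lambda_\ell Z$ for some $\lambda_\ell$, which is the claim at $v_0$. For $v=Rv_0$ with $R$ orthogonal, apply that case to $Y\circ R$. ∎

The second property is that halfspaces are far from polynomials of low degree.

**Lemma 7.** *For every $v$ and every $k\ge1$, we have $\sum_{\ell\ge k}\|\Pi_\ell\sigma_v\|^2\ge\tau_k$.*

*Proof.* The left side is $\|\sigma_v-P\|^2$ for a polynomial $P$ of degree less than $k$. Generate a uniform point as $u=p\cos\theta+q\sin\theta$, where $(p,q)$ is a uniform orthonormal pair and $\theta$ is an independent uniform angle.

Condition on $(p,q)$. Then $P(u)$ is a trigonometric polynomial in $\theta$ of degree less than $k$. Almost surely $v$ is not orthogonal to both $p$ and $q$, and then for some phase $\theta_0$,

$$\sigma_v(u)=\operatorname{sign}\sin(\theta-\theta_0)=\frac4\pi\sum_{\ell\text{ odd}}\frac{\sin\big(\ell(\theta-\theta_0)\big)}{\ell}.$$

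Subtracting $P(u)$ leaves the frequencies $\ell\ge k$ unchanged. By Parseval's identity, $\mathbb E_\theta(\sigma_v(u)-P(u))^2\ge\tau_k$. Now average over $(p,q)$. ∎

### A.3 Approximating a Random Halfspace by Ridge Functions

**Lemma 8.** *Fix subspaces $U_1,\dots,U_H\subset\mathbb R^n$ of dimension $r+1$. Let $G_v\in\mathcal R(U_1)+\dots+\mathcal R(U_H)$ depend measurably on $v$. Then for uniform $v\in\mathbb S^{n-1}$ and every $k\ge1$,*

$$\mathbb E_v\|\sigma_v-G_v\|^2\ge\tau_k(1-H\rho_k).$$

*Proof.* We may assume $H\rho_k<1$. Lemma 5 with $s=n-1$ gives $\dim\mathcal F_\ell\ge\binom{d-4+\ell}{\ell}$. Using it again with $s=r+1$, we get for all $\ell\ge k$ that

$$\frac{\dim\Pi_\ell\mathcal R(U_h)}{\dim\mathcal F_\ell}\le\frac{\binom{r+\ell}{\ell}}{\binom{d-4+\ell}{\ell}}=\rho_\ell\le\rho_k .$$

Let $\mathcal A_\ell$ be the orthogonal complement of $\sum_h\Pi_\ell\mathcal R(U_h)$ in $\mathcal F_\ell$. Then $\dim\mathcal A_\ell\ge(1-H\rho_k)\dim\mathcal F_\ell$ for $\ell\ge k$, and every $G_v$ is orthogonal to $\mathcal A_\ell$.

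Apply Bessel's inequality to $\sigma_v-G_v$, using orthonormal bases of the spaces $\mathcal A_\ell$, and average over $v$. By Lemma 6,

$$\mathbb E_v\|\sigma_v-G_v\|^2\ \ge\ \sum_{\ell\ge k}\lambda_\ell^2\dim\mathcal A_\ell\ \ge\ (1-H\rho_k)\sum_{\ell\ge k}\lambda_\ell^2\dim\mathcal F_\ell .$$

Lemma 6 also gives $\lambda_\ell^2\dim\mathcal F_\ell=\mathbb E_v\|\Pi_\ell\sigma_v\|^2$. So the last sum is at least $\tau_k$ by Lemma 7. ∎

### A.4 Proof of Theorem 3

**A random output coordinate.** Given $(w,x,y)$, draw $z$ uniformly from the unit sphere of $\{w,y\}^\perp$, which almost surely has dimension $d-2$. Every vector $D$ satisfies $\|D\|^2\ge(d-2)\,\mathbb E_z(z^\top D)^2$. Therefore

$$\mathcal E(T)\ge(d-2)\,\mathbb E\,(z^\top f-z^\top T)^2.\tag{3}$$

**Conditioning.** Put $a=x^\top z$ and $b=y^\top w$. Almost surely $0<|a|<1$ and $|b|<1$. Since $x\perp w$ and $y\perp z$, we can write

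$$x=az+\sqrt{1-a^2}\,u,\qquad y=bw+\sqrt{1-b^2}\,v,$$

where $u$ and $v$ are unit vectors in $\{w,z\}^\perp\cong\mathbb R^n$.

Given $w$, the three objects $x$, $b$ and $(v,z)$ are independent. Moreover $x$ is a uniform unit vector in $w^\perp$, and $(v,z)$ is a uniform orthonormal pair in $w^\perp$, which we may sample by drawing $z$ first. Two facts follow:

- $\mathbb E\,a^2=1/(d-1)$.
- Given $(w,z,a,b)$, the vectors $u$ and $v$ are independent and uniform on the unit sphere of $\{w,z\}^\perp$.

Fix $(w,z,a,b)$. Now $X$ is an affine function of $u$, and $y$ is a function of $v$.

**The target.** We have $x^\top y=\sqrt{(1-a^2)(1-b^2)}\;u^\top v$. So by (1),

$$z^\top f=\frac a{\sqrt2}\,\sigma_v(u).$$

**The heads.** Head $h$ contributes $(V_h^\top z)^\top X\,\phi_h(K_h^\top X,y)$ to $z^\top T$. This is a bounded function, and it depends on $u$ only through the inner products of $u$ with $V_h^\top z$ and with the $r$ columns of $K_h$. Choose an $(r+1)$-dimensional subspace $U_h\subset\{w,z\}^\perp$ containing the projections of these $r+1$ vectors. This choice does not involve $v$. Hence

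$$z^\top T=\frac a{\sqrt2}\,G_v(u)\qquad\text{with }G_v\in\mathcal R(U_1)+\dots+\mathcal R(U_H).$$

By Lemma 8, the conditional expectation of $(z^\top f-z^\top T)^2$ is at least $\frac{a^2}2\tau_k(1-H\rho_k)$. Substituting into (3) and using $\mathbb E\,a^2=1/(d-1)$ proves the theorem. ∎

### A.5 Proof of Theorem 2

We have $\tau_1=1$. The inequality $\frac1{\ell^2}\ge\frac12\big(\frac1\ell-\frac1{\ell+2}\big)$ telescopes to $\tau_k\ge\frac4{\pi^2(k+1)}\ge\frac1{5k}$. Also $\frac{d-2}{2(d-1)}\ge\frac38$ for $d\ge5$. So for $r\le d-4$, Theorem 3 gives

$$H\rho_k\le\tfrac12\quad\Longrightarrow\quad\mathcal E(T)\ge\frac1{30k}.\tag{4}$$

**High-accuracy regime.** Since $\log_2(2d/r)\ge1$, the hypothesis implies $H\le2^{d-r-5}$, and this is all we use about $H$. It forces $r\le d-5$. Take $k=d$. Each factor of the second product in (2) is at most $\frac12$, so $\rho_d\le2^{-(d-r-4)}$. By (4),

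$$H\le2^{d-r-5}\quad\Longrightarrow\quad\mathcal E(T)\ge\frac1{30d},\tag{5}$$

and $\frac1{30d}\ge\frac c{d+1}\ge\epsilon$.

**High-dimensional regime.** Let $\kappa=C'/\epsilon$, $k=\lceil\kappa\rceil$ and $B=\frac{d}{2e(r+\kappa)}$. The hypothesis reads $1\le H\le\frac12B^\kappa$, so $B\ge2^{1/\kappa}>1$. For $1\le j\le k$ we have

$$r+j\le2(r+\kappa),\qquad d-4+j\ge d-3\ge d/e .$$

Thus each factor of the first product in (2) is at most $1/B<1$. In particular $r<d-4$, and

$$H\rho_k\le\tfrac12B^{\kappa-k}\le\tfrac12 .$$

If $\kappa\ge\delta$, then $k\le\kappa+1\le2\kappa/\delta$, and (4) gives $\mathcal E(T)\ge\frac\delta{60\kappa}=\epsilon$.

If $\kappa<\delta$, then $k=1$ and $H\rho_1\le\frac12B^{\kappa-1}\le2^{-1/\kappa}\le\kappa<\delta$. Since $\frac1{d-1}\le H\rho_1$, Theorem 3 gives

$$\mathcal E(T)\ge\tfrac12(1-H\rho_1)^2\ge\tfrac12-\delta\ge\epsilon.\qquad∎$$

## B The Range of $\epsilon$ and Two Extensions

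Nothing in this appendix is needed for Theorems 2 and 3.

### B.1 Proof of Remark 4

Take $r=H=1$ and $V_1=I$, and let $K_1$ be the first standard basis vector. Use the attention weights $\big(\frac{1+t}2,\frac{1-t}2\big)$, where $t\in[-1,1]$ is the product of the first coordinates of $x$ and $y$. The output is $(w+tx)/\sqrt2$. By symmetry among the coordinates, and because $\mathbb E|x^\top y|\ge\mathbb E(x^\top y)^2=1/d$,

$$\mathcal E(T)=\tfrac12\,\mathbb E\big(\operatorname{sign}(x^\top y)-t\big)^2=\frac12\Big(1-\frac2d\,\mathbb E|x^\top y|+\frac1{d^2}\Big)\le\frac12-\frac1{2d^2}.$$

For any $c',C'>0$ and all large $d$, the high-dimensional hypotheses as printed in [AYB24] hold with $r=H=1$ for every $\epsilon\in[\frac14,1]$. The conclusion fails for those $\epsilon$ that exceed $\frac12-\frac1{2d^2}$. So no fixed constants work for all $\epsilon<\frac12$.

### B.2 Other Data Distributions

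**Independent points.** Theorems 2 and 3 hold unchanged when $x_1,x_2$ are independent and uniform on the sphere. The sum and difference of two unit vectors are orthogonal, so we can write $x_1=\alpha w+\beta x$ and $x_2=\alpha w-\beta x$ with $\alpha,\beta>0$ almost surely. By rotational invariance, $(w,x)$ is a uniform orthonormal pair independent of $(\alpha,\beta)$. Condition on $(\alpha,\beta)$ as well in Appendix A.4. The factor $a/\sqrt2$ becomes $a\beta$, and $\mathbb E\,\beta^2=\frac14\mathbb E\|x_1-x_2\|^2=\frac12$, so the bound is the same.

**Unbounded weights.** Theorem 4 of [AYB24] takes orthogonal target points of norm $d^2$ and $y\sim\mathcal N(0,I)$. It shows that some biased nearest neighbor function has error above $\frac1{20}$ unless $H\max_h\|V_h\|$ is large, on a scale exponential in $d-r$. The authors conjecture that the dependence on $\|V_h\|$ can be removed.

This holds already with zero bias. Condition on $\|y\|$ and absorb the scales of $X$ and $y$ into the functions $\phi_h$. The error is then $d^4$ times that of a layer on the unit sphere. By (5), it is at least $d^3/30>\frac1{20}$ whenever $H\le2^{d-r-5}$, for arbitrary matrices $V_h$.
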